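# A COMPARISON THEOREM FOR EMPIRICAL PROCESSES AND DENSITY ESTIMATORS BASED ON NEGATIVELY REGRESSION DEPENDENT SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be negatively regression dependent (NRD) real random variables. We prove that the expected supremum of their centered empirical process, over any countable class of integrable functions, is at most $C\log^5 n$ times its value for independent variables with the same marginals. No monotonicity, smoothness, entropy or covariance decay is assumed, and the functions may depend on the index of the observation. For bounded classes we also obtain an exponential deviation inequality. In this generality the factor cannot be replaced by a constant. For negatively associated samples, and hence for widely orthant dependent samples, no power of $\log n$ suffices. For identically distributed NRD samples, it follows that every linear density estimator keeps its independent-sample risk, in every separable Banach norm, up to a logarithmic factor. For such samples we also show that the nearest neighbor estimator is completely consistent at continuity points when $k_n/n\to0$ and $k_n/\log n\to\infty$.

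*Mathematics subject classification:* 60E15, 62G05, 62G07.

*Keywords and phrases:* negative regression dependence, comparison inequality, empirical process, nearest neighbor estimator, complete consistency.

## 1. Introduction

Let $X_1,\dots,X_n$ be observations with a common unknown density $f$, and let $1\le k_n\le n$ be an integer. Write $a_n(x)$ for the distance from $x$ to its $k_n$-th nearest observation. The nearest neighbor estimator of Loftsgaarden and Quesenberry [1] is

$$f_n(x)=\frac{k_n}{2na_n(x)}.\tag{1.1}$$

For independent samples and uniformly continuous $f$, Devroye and Wagner [2] proved strong uniform consistency when $k_n/n\to0$ and $k_n/\log n\to\infty$. Yang [3] studied negatively associated (NA) samples, and Wang and Wu [4] studied $m$-extended negatively dependent samples. Wang and Hu [5] and Chen, Tang and Hao [6] treated the widely orthant dependent (WOD) samples of [7], whose joint upper and lower orthant probabilities are at most $g(n)$ times the products of the marginal ones. The results of [6] require $k_n^2/[n\log(ng(n))]\to\infty$. For Lipschitz densities, their pointwise rate is $(\log(ng(n))/n)^{1/4}$.

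Behind this literature lies a general question: when can a negatively dependent sample be used in place of an independent one? The usual dependence conditions are preserved by monotone transformations, whereas density estimators are built from functions that are not monotone. Writing such a function as a difference of two monotone ones can lose a power of $n$, and the work must be repeated for each estimator and each norm.

We answer the question for all empirical processes at once, up to logarithms, under the following classical condition (Lehmann [8], Dubhashi and Ranjan [9]).

DEFINITION 1.1. Real random variables $X_1,\dots,X_n$ are *negatively regression dependent* (NRD) if, for all disjoint $A,S\subset[n]=\{1,\dots,n\}$ and every bounded coordinatewise nondecreasing Borel function $\varphi$, the map
$$x_S\mapsto E[\varphi(X_A)\mid X_S=x_S]$$
is nonincreasing, in the coordinatewise order, on a set of full measure. They are *pairwise NRD* if every pair of them is NRD.

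Examples include samples drawn without replacement, multinomial counts, antithetic pairs, nonsingular Gaussian vectors with nonpositive correlations, and independent unions of NRD families. NRD variables are WOD with $g(n)=1$; see [10]. Neither of NRD and NA implies the other; see Su and Hu [11].

Let $X_1^*,\dots,X_n^*$ be independent, with $X_i^*$ distributed as $X_i$. Our main result, Theorem 3.2, states that for NRD variables and arbitrary integrable centered maps $h_i$ into a separable Banach space,

$$E\Big\|\sum_{i=1}^n h_i(X_i)\Big\|\le C\log^5n\;E\Big\|\sum_{i=1}^n h_i(X_i^*)\Big\|.\tag{1.2}$$

The closest earlier comparisons are those of Hoeffding [12], for sampling without replacement, and Shao [13], for real sums of NA variables. Neither loses a factor, but the first concerns one particular law, and the second extends only to monotone real functions of the observations. Concentration of general Lipschitz functions was proved by Pemantle and Peres [14] for strong Rayleigh measures and by Garbe and Vondrák [15] under NRD, in both cases for binary variables. Every function of one binary variable is monotone, so the difficulty considered here does not arise there.

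The proof has two main steps. First, negative regression makes each bivariate copula convex in each variable. A weighted singular integral inequality turns this into a bound on the total variation dependence between the observations that fall in an arbitrary set (Lemma 2.4). Second, a greedy procedure uses this bound to select a few observations whose values can be revealed with little effect on the relevant remaining ones (Theorem 3.1). This gives the comparison for nonnegative functions, and a known decomposition theorem then gives (1.2).

Throughout, $n\ge2$, $\log x=\ln\max(x,e)$, and $C,c$ denote positive absolute constants that may change from line to line. We write $|\nu|$ for the total variation measure of a signed measure $\nu$, and $|B|$ for the Lebesgue measure of a Euclidean set $B$. Put
$$\mathbb X=[n]\times\mathbb R,\qquad \xi_i=(i,X_i),\qquad \mu(B)=\sum_{i=1}^nP(\xi_i\in B),\qquad Q=\mu/n,$$
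and let $Y_1,Y_2,\dots$ be independent with law $Q$.

## 2. Preliminary lemmas

We fix regular versions of all conditional laws. If $X_1,\dots,X_n$ are NRD, then for every $S$ and almost every value of $X_S$, the remaining variables are conditionally pairwise NRD. To see this, apply Definition 1.1 with conditioning set $S\cup\{i\}$ to the functions $\mathbf 1(X_j>t)$, $t$ rational, and take limits of their nonnegative combinations. This is the only consequence of NRD used in our upper bounds.

The first two lemmas are auxiliary bounds for a single sum. The first uses the Perron–Frobenius idea familiar from monotone Markov chains [16].

LEMMA 2.1. *If $X_1,\dots,X_n$ are pairwise NRD and the $h_i(X_i)$ are square integrable, then*
$$\operatorname{Var}\sum_i h_i(X_i)\le2\sum_i\operatorname{Var}h_i(X_i).$$

*Proof.* Consider the Hilbert space of centered tuples $h=(h_i)$ with $\langle h,h'\rangle=\sum_iEh_i(X_i)h_i'(X_i)$. The operator
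$$(\mathcal Th)_i=-\sum_{j\ne i}E[h_j(X_j)\mid X_i]$$
is bounded and self-adjoint, and $\operatorname{Var}\sum h_i(X_i)=\langle h,h\rangle-\langle h,\mathcal Th\rangle$. So its spectrum lies in $(-\infty,1]$.

Let $\mathcal K$ be the cone of centered tuples of bounded nondecreasing functions. By assumption $\mathcal T\mathcal K\subset\mathcal K$. Two nondecreasing functions of one random variable have nonnegative covariance, so $\langle h,\mathcal T^mh\rangle\ge0$ for all $h\in\mathcal K$ and $m\ge0$.

If the spectral measure of such an $h$ had mass below $-1$, its odd moments would tend to $-\infty$. Hence the spectral projection onto $(-\infty,-1)$ vanishes on $\mathcal K$. The span of $\mathcal K$ is dense, so the spectrum lies in $[-1,1]$. □

A variance bound that holds under all conditionings is known as spectral independence [17]. The next proof adapts the trickle-down method of [18, 19].

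LEMMA 2.2. *Let $X_1,\dots,X_n$ be NRD. Suppose that $Eh_i(X_i)=0$, $|h_i|\le b$ and $\sum Eh_i^2(X_i)\le V$. Then for $u>0$,*
$$P\Big(\Big|\sum_ih_i(X_i)\Big|>4\sqrt{Vu}+16bu\Big)\le2e^{-u}.\tag{2.1}$$
*The same statement holds for almost every conditional law given $X_S$.*

*Proof.* Let $\mathcal S(\eta)$ be the class of laws in at most $n$ dimensions with the following property. Given any set of coordinates, possibly empty, almost every conditional law satisfies $\operatorname{Var}\sum\varphi_i\le\eta\sum\operatorname{Var}\varphi_i$ for all bounded one-coordinate functions $\varphi_i$. Almost all conditional laws of a member are members. By Lemma 2.1, it suffices to treat laws in $\mathcal S(2)$.

Let $\pi\in\mathcal S(\eta)$ with $\eta\le5$, and let
$$\nu(dz)\propto\prod_i(1-q_i(z_i))^{-1}\pi(dz),\qquad 0\le q_i\le q\le1/(2n).$$
We claim that
$$\nu\in\mathcal S(\eta+q\eta^2+C_nq^2),\tag{2.2}$$
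where $C_n$ depends only on $n$. The conditional laws of $\nu$ have the same form as $\nu$. So it is enough to bound the best variance constant $\eta'$ of $\nu$ itself. Trivially $\eta'\le n$.

Let $Z\sim\nu$. Given $Z$, put each $i$ into a random set $R$ independently, with probability $q_i(Z_i)$. Given $\mathcal G=\sigma(R,Z_R)$, the remaining coordinates have law $\pi(\cdot\mid Z_R)$. Take $H=\sum\varphi_i(Z_i)$ with $E\varphi_i=0$ and $\sum E\varphi_i^2=1$. Then $E\operatorname{Var}(H\mid\mathcal G)\le\eta$.

We split $E(E[H\mid\mathcal G])^2$ according to $R$.

- The event that $R$ has at least two elements contributes at most $n^2q^2EH^2$.
- The event $R=\emptyset$ contributes $(E[H;R\ne\emptyset])^2/P(R=\emptyset)\le2n^2q^2EH^2$.
- Put $p_i=\prod_{j\ne i}(1-q_j(Z_j))\in[1-nq,1]$ and $v_i=E[H\mid Z_i]$. The event $R=\{i\}$ contributes
$$E\Big[q_i(Z_i)\frac{(E[Hp_i\mid Z_i])^2}{E[p_i\mid Z_i]}\Big]\le qEv_i^2+C_nq^2.$$

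Moreover $\sum Ev_i^2=E[H\sum v_i]\le\eta'(\sum Ev_i^2)^{1/2}$, so $\sum Ev_i^2\le\eta'^2$. Hence $\eta'\le\eta+q\eta'^2+C_nq^2$. This first gives $\eta'\le\eta+C_nq$, and substituting back gives (2.2).

Now normalize $b=1$, put $H=\sum h_i(X_i)$, and let $0\le\lambda\le1/8$. Tilting a law in $\mathcal S(2)$ by $e^{\lambda H}$ amounts to $m$ steps as above, with $1-q_i=e^{-\lambda(h_i+1)/m}$ and $q=2\lambda/m$. As $m\to\infty$, the recursion (2.2) converges to the solution of $y'=y^2$, $y(0)=2$, at time $2\lambda\le1/4$. So the tilted law has variance constant at most $4$.

Let $V(\lambda)=\sum E_\lambda h_i^2$, the expectations being taken under the tilted law. By the Cauchy–Schwarz inequality,
$$V'(\lambda)=\operatorname{Cov}_\lambda\Big(\sum h_i^2,H\Big)\le4V(\lambda),$$
so $V(\lambda)\le2V$. Therefore $(\ln Ee^{\lambda H})''\le8V$ and $Ee^{\lambda H}\le e^{4V\lambda^2}$. Markov's inequality gives
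$$P(H\ge t)\le\exp\{-\min(t^2/V,t)/16\}.$$
The same bound for $-H$ yields (2.1). □

Let $M$ be the uncentered Hardy–Littlewood maximal operator, over intervals or axis-parallel squares, and let $M^2=M\circ M$. The following is Pérez's endpoint inequality, applied to the Calderón–Zygmund operator $\partial_x\partial_y\Delta^{-1}$.

LEMMA 2.3. (Pérez [20]) *For $v\in C_c^\infty(\mathbb R^2)$, every locally integrable $\omega\ge0$ and every $\lambda>0$,*
$$\int_{\{|v_{xy}|>\lambda\}}\omega\le\frac C\lambda\int|\Delta v|\,M^2\omega .$$

The next lemma is the analytic core of the paper. Its right side depends on the expected number of observations in the sets $B_i$, however irregular these sets are. We go through a weak type estimate because separate convexity does not control the mixed derivative in $L^1$; see [21].

LEMMA 2.4. *Let $X_1,\dots,X_n$ be pairwise NRD, with marginal laws $P_i$ and pair laws $P_{ij}$. For all Borel sets $B_1,\dots,B_n\subset\mathbb R$,*
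$$\sum_{i\ne j}|P_{ij}-P_i\otimes P_j|(B_i\times B_j)\le\Lambda\Big(1+\sum_iP_i(B_i)\Big),\qquad\Lambda=C\log^3n.\tag{2.3}$$

*Proof. Step 1: a local estimate.* Let $w\ge0$ be smooth and concave in each variable on $[-1,2]^2$, and put $w_0=w(\frac12,\frac12)$. For Borel sets $A,A'\subset[0,1]$, put $\alpha=|A|+1/n$ and $\alpha'=|A'|+1/n$. We claim that
$$\big|\{(x,y)\in A\times A':|w_{xy}|>\lambda\}\big|\le\frac{C\log^2n}{\lambda}\,w_0\sqrt{\alpha\alpha'}.\tag{2.4}$$

Concavity and nonnegativity give $w\le4w_0$ on $[-1,2]^2$. They then give $|\nabla w|\le Cw_0$ on the square $[-\frac12,\frac32]^2$. Since $w_{xx}\le0$, the integral of $|w_{xx}|$ along each horizontal segment of this smaller square is at most $Cw_0$. The same holds for $|w_{yy}|$ along vertical segments.

Fix a smooth cutoff $\chi$, supported in the smaller square and equal to $1$ near $[0,1]^2$. Then $v=\chi w$ satisfies
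$$\sup_y\int|v_{xx}|\,dx+\sup_x\int|v_{yy}|\,dy\le Cw_0.\tag{2.5}$$

For $\theta>0$, apply Lemma 2.3 to $v(\sqrt\theta x,y/\sqrt\theta)$ and the correspondingly dilated weight $\mathbf 1_{A\times A'}$. This weight is bounded by each of its two one-variable factors, and the one-dimensional maximal operator commutes with dilations. Hence the left side of (2.4) is at most
$$\frac C\lambda\iint\Big(\theta|v_{xx}|\,M^2\mathbf 1_{A'}(y)+\theta^{-1}|v_{yy}|\,M^2\mathbf 1_A(x)\Big)\,dx\,dy.\tag{2.6}$$

For $p=1+1/\log n$, the norm of $M$ on $L^p(\mathbb R)$ is at most $C\log n$. Since $\alpha\ge1/n$,
$$\int_{-1/2}^{3/2}M^2\mathbf 1_A\le C\alpha^{1/p}\log^2n\le C\alpha\log^2n,$$
and similarly for $A'$. By (2.5), the quantity (2.6) is at most $C\lambda^{-1}w_0(\theta\alpha'+\alpha/\theta)\log^2n$. Taking $\theta=\sqrt{\alpha/\alpha'}$ proves (2.4).

*Step 2: reduction to smooth copulas.* Let $F_i$ be the distribution function of $X_i$. Given the sample, choose $U_i$ uniformly on $[F_i(X_i-),F_i(X_i)]$, independently over $i$. Then $U_i$ is uniform on $(0,1)$ and $X_i=F_i^{-1}(U_i)$ a.s.

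The $U_i$ are pairwise NRD. Indeed, for nondecreasing $\varphi$ we have $E[\varphi(U_j)\mid U_i]=E[\bar\varphi(X_j)\mid X_i]$, where $\bar\varphi(x)=E[\varphi(U_j)\mid X_j=x]$ is nondecreasing. Taking images does not increase total variation, so we may assume $X_i=U_i$. By outer regularity we may also assume that the $B_i$ are open subsets of $(0,1)$.

The function
$$K_{ij}(s,t)=P(U_i\le s,U_j\le t)-st$$
is convex in each variable, by negative regression. It vanishes on the boundary of the unit square, so $K_{ij}\le0$.

Let $K_{ij}^N$ be its Bernstein polynomial of degree $N$ in each variable. This polynomial is again separately convex, and $K_{ij}\le K_{ij}^N\le0$ by Jensen's inequality. Put $k_{ij}^N=\partial_s\partial_tK_{ij}^N$. Then $1+k_{ij}^N$ is a probability density, and the corresponding laws converge weakly to $P_{ij}$ as $N\to\infty$.

*Step 3: summation.* Partition $(0,1)$, up to endpoints, into the intervals $[2^{-l-1},2^{-l}]$, $l\ge1$, and their reflections about $1/2$. For such an interval $I$, let $s_I$ be its midpoint and put
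$$\alpha_{iI}=|B_i\cap I|/|I|+1/n.$$
The concentric interval of length $3|I|$ lies in $[0,1]$. So we may rescale $I\times J$ to the unit square and apply (2.4) to $-K_{ij}^N/(|I||J|)$. Summing over $I,J$ gives
$$\big|\{(s,t)\in B_i\times B_j:|k^N_{ij}|>\lambda\}\big|\le\frac{C\log^2n}\lambda\sum_{I,J}|K_{ij}(s_I,s_J)|\sqrt{\alpha_{iI}\alpha_{jJ}}.\tag{2.7}$$

Restrict the last sum to any finite family of intervals, and put $H_i=\sum_I\sqrt{\alpha_{iI}}\,\mathbf 1(U_i\le s_I)$. The restricted sum equals $-\operatorname{Cov}(H_i,H_j)$. Since $\operatorname{Var}\sum H_i\ge0$ and $\min(s_I,1-s_I)=\frac32|I|$,
$$\begin{aligned}
-\sum_{i\ne j}\operatorname{Cov}(H_i,H_j)\le\sum_i\operatorname{Var}H_i&\le\frac32\sum_i\sum_{I,J}\min(|I|,|J|)\sqrt{\alpha_{iI}\alpha_{iJ}}\\
&\le C\sum_i\sum_I\alpha_{iI}|I|\le C\beta,
\end{aligned}$$
where $\beta=1+\sum|B_i|$. The third inequality holds because the symmetric matrix $\min(|I|,|J|)/\sqrt{|I||J|}$ has bounded row sums. Thus the left sides of (2.7), summed over $i\ne j$, total at most $C\beta\lambda^{-1}\log^2n$.

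The negative part of $k_{ij}^N$ is at most $1$. Integrating over $n^{-2}\le\lambda\le1$ therefore gives
$$\sum_{i\ne j}\int_{B_i\times B_j}(k_{ij}^N)_-\le1+C\beta\log^3n.$$
Put $\nu_{ij}=P_{ij}-P_i\otimes P_j$. Testing against continuous functions $0\le\varphi\le1$ with compact support in the open sets $B_i\times B_j$, and letting $N\to\infty$, gives the same bound for $\sum(\nu_{ij})_-(B_i\times B_j)$.

Finally, $|\nu_{ij}|=\nu_{ij}+2(\nu_{ij})_-$, and Lemma 2.1 gives $\sum_{i\ne j}\nu_{ij}(B_i\times B_j)\le\sum|B_i|$. This proves (2.3). □

The last two lemmas do not involve the dependence between the $X_i$.

LEMMA 2.5. *Let $\mathcal A$ be a finite class of Borel subsets of $\mathbb X$, and let $T$ be an integer with*
$$T>2E\max_{A\in\mathcal A}\#\{l\le n:Y_l\in A\}.$$
*There are sets $W(a_1,\dots,a_t)\subset\mathbb X$, $0\le t<T$, depending measurably on their arguments, such that $\mu(W(a_1,\dots,a_t))\le2T$ and no $A\in\mathcal A$ contains a sequence $a_1,\dots,a_T$ with*
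$$a_{t+1}\notin W(a_1,\dots,a_t)\quad\text{for all }0\le t<T.$$

*Proof.* Put $G_T=\bigcup_{A\in\mathcal A}A^T$, and define recursively
$$G_t=\big\{\mathbf a\in\mathbb X^t:Q\{a:(\mathbf a,a)\in G_{t+1}\}\ge2T/n\big\}.$$

Suppose that the empty sequence belongs to $G_0$. Scan $Y_1,Y_2,\dots$, accepting a point whenever it extends the current sequence in $G_t$ to one in $G_{t+1}$. The expected time needed for $T$ acceptances is at most $n/2$. So with probability at least $1/2$, some $A\in\mathcal A$ contains $T$ of the first $n$ points. This contradicts the choice of $T$.

For $\mathbf a\notin G_t$, put $W(\mathbf a)=\{a:(\mathbf a,a)\in G_{t+1}\}$. Otherwise put $W(\mathbf a)=\emptyset$. Then $\mu(W(\mathbf a))\le2T$. By induction, a sequence that avoids these sets stays outside every $G_t$, and in particular outside $G_T$. □

For a finite metric space $(\mathcal H,d)$, let
$$\gamma_\alpha(\mathcal H,d)=\inf\max_h\sum_{m\ge0}2^{m/\alpha}d(h,\mathcal H_m),$$
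where the infimum is over subsets $\mathcal H_m\subset\mathcal H$ with $\#\mathcal H_0=1$ and $\#\mathcal H_m\le2^{2^m}$. This functional is at least half the diameter and does not increase under contractions. Part (a) below is the decomposition theorem of Bednorz and Martynek.

LEMMA 2.6. (a) ([22, Theorem 6.8.3]) *Let $\mathcal H$ be a finite class of bounded functions on $\mathbb X$ with $Q$-mean zero, and put $R=E\max_h|\sum_{l\le n}h(Y_l)|$. One can write each $h$ as $h'+h''$ so that, with $\mathcal H'=\{h':h\in\mathcal H\}\cup\{0\}$,*
$$\sqrt n\,\gamma_2(\mathcal H',L^2(Q))+\gamma_1(\mathcal H',L^\infty(Q))+E\max_h\sum_{l\le n}|h''(Y_l)|\le CR.$$

(b) ([23, Theorem 3.5]) *Suppose that a process on a finite set $\mathcal H$ satisfies*
$$P\big(|Z_s-Z_t|>\sqrt u\,d_2(s,t)+u\,d_1(s,t)\big)\le2e^{-u}$$
*for all $s,t$ and $u>0$. Then for each $t_0$ and $u\ge1$, with probability at least $1-e^{-u}$,*
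$$\max_t|Z_t-Z_{t_0}|\le C\big(\gamma_2(\mathcal H,d_2)+\gamma_1(\mathcal H,d_1)+\sqrt u\operatorname{diam}_{d_2}\mathcal H+u\operatorname{diam}_{d_1}\mathcal H\big).$$

## 3. Main results and their proofs

We begin with nonnegative functions.

THEOREM 3.1. *Let $X_1,\dots,X_n$ be NRD, and let $\Phi$ be a finite class of nonnegative $Q$-integrable functions on $\mathbb X$. Put*
$$Z_+=\max_{\varphi\in\Phi}\sum_{i\le n}\varphi(\xi_i),\qquad R=E\max_{\varphi\in\Phi}\sum_{l\le n}\varphi(Y_l).$$
*Then $EZ_+\le CR\log^4n$. If all the functions are bounded by $b$, then for $u\ge0$,*
$$P\big(Z_+>C\{R\log^4n+b(u+\log^2n)\log n\}\big)\le e^{-u}.\tag{3.1}$$

REMARK 3.1. The size of $\Phi$ does not enter. In the proof, a union bound over the class is replaced by a union bound over short lists of observations. That device comes from sample compression [24], and the greedy selection resembles the Kleitman–Winston algorithm [25]. The difficulty here is that revealing the listed observations changes the law of all the others. Lemma 2.4 controls this change.

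*Proof.* We first treat the indicators of a finite class $\mathcal A$, and prove that
$$P\Big(\max_{A\in\mathcal A}\#\{i:\xi_i\in A\}>C\{(R+1)\log^3n+u\log n\}\Big)\le e^{-u}.\tag{3.2}$$
Let $T=\lfloor2R\rfloor+1$ and $r=\lceil\log_2n\rceil$. Take the sets $W$ from Lemma 2.5.

*Step 1: the effect of revealing an observation.* For $j\notin S$, let $\mu_{S,j}$ be the conditional law of $\xi_j$ given $X_S$. Put $\mu_S=\sum_{j\notin S}\mu_{S,j}$, so that $\mu_\emptyset=\mu$.

For $a=(i,x)$ with $i\notin S$, let $\mu^a_{S,j}$ be $\mu_{S\cup\{i\},j}$ evaluated at $X_i=x$. Define
$$e_S(a,B)=\sum_{j\notin S\cup\{i\}}|\mu^a_{S,j}-\mu_{S,j}|(B).$$
Almost surely, for all $S$, all $i\notin S$ and all Borel sets $B\subset\mathbb X$,
$$|\mu_{S\cup\{i\}}-\mu_S|(B)\le1+e_S(\xi_i,B),\tag{3.3}$$
$$\int_Be_S(a,B)\,\mu_S(da)\le\Lambda(1+\mu_S(B)).\tag{3.4}$$
The first is the triangle inequality. By disintegration, the second is Lemma 2.4 for the conditional law given $X_S$.

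*Step 2: a family of random sets.* A *word* is a string consisting of fewer than $T$ distinct indices from $[n]$ and at most $r$ copies of a symbol $*$. There are at most $(n+2)^{T+r}$ words. For a word $\tau$, let $S_\tau$ be the ordered list of its indices, and put $W_\tau=W((\xi_i)_{i\in S_\tau})$.

Starting from $B_\emptyset=\mathbb X$, define recursively
$$L_\tau=\{a=(i,x)\in B_\tau:\ i\notin S_\tau,\ e_{S_\tau}(a,B_\tau)\le2\Lambda\},$$
$$B_{\tau i}=B_\tau,\qquad B_{\tau*}=B_\tau\setminus L_\tau.$$
Put $D_\tau=L_\tau\cap W_\tau$ if $\tau$ has fewer than $r$ stars, and $D_\tau=B_\tau$ otherwise.

For a fixed word $\tau$, the set $D_\tau$ depends measurably on $X_{S_\tau}$ alone. Apply Lemma 2.2 conditionally on $X_{S_\tau}$, and take a union bound over words. With probability at least $1-e^{-u}$, every word satisfies
$$\#\{i\notin S_\tau:\xi_i\in D_\tau\}\le2\mu_{S_\tau}(D_\tau)+20v,\qquad v=u+(T+r+1)\ln(n+2).\tag{3.5}$$
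Fix an outcome for which (3.3)–(3.5) hold, and fix $A\in\mathcal A$.

*Step 3: the greedy procedure.* Start with the empty word. Given the current word $\tau$, append an index $i$ with
$$\xi_i\in(A\cap L_\tau)\setminus W_\tau$$
if there is one. Otherwise append a star. Stop at the $r$-th star. By Lemma 2.5, a $T$-th index is never available, so the procedure produces only words and terminates.

Let $\tau_1,\dots,\tau_r$ be the words just before the successive stars are appended, and let $\tau_{r+1}$ be the final word. The sets $D_{\tau_1},\dots,D_{\tau_{r+1}}$ are disjoint.

Suppose that $\xi_i\in A$ and that $i$ is never appended. If $\xi_i$ stays in $B_\tau$ to the end, it belongs to $D_{\tau_{r+1}}$. Otherwise it belongs to $L_{\tau_s}$ for some $s\le r$. No index was available at that stage, so $\xi_i\in W_{\tau_s}$, and hence $\xi_i\in D_{\tau_s}$. By (3.5),
$$\#\{i:\xi_i\in A\}\le T+2\sum_{s=1}^{r+1}\mu_{S_{\tau_s}}(D_{\tau_s})+20(r+1)v.\tag{3.6}$$

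*Step 4: the conditional masses.* Put $H=(2\Lambda+1)T$. When an index $i$ is appended to $\tau$, we have $\xi_i\in L_\tau$. By (3.3), the measure $\mu_{S_\tau}$ then changes by at most $2\Lambda+1$ in total variation on $B_\tau$. The sets $B_\tau$ decrease along the procedure, so at every stage
$$|\mu_{S_\tau}-\mu|(B_\tau)\le H.\tag{3.7}$$
The sets $D_{\tau_s}$ are disjoint, and each is contained in all earlier sets $B_\tau$. The same reasoning therefore gives
$$\sum_{s=1}^{r+1}\mu_{S_{\tau_s}}(D_{\tau_s})\le H+\sum_{s=1}^{r+1}\mu(D_{\tau_s})\le H+2Tr+\mu(B_{\tau_{r+1}}).\tag{3.8}$$

When a star is appended, (3.4) and Markov's inequality give
$$\mu_{S_\tau}(B_{\tau*})\le\tfrac12\big(1+\mu_{S_\tau}(B_\tau)\big).$$
By (3.7), it follows that $\mu(B_{\tau*})\le\frac12\mu(B_\tau)+2H$. After $r$ stars,
$$\mu(B_{\tau_{r+1}})\le n2^{-r}+4H\le5H.$$
Inserting this into (3.8) and (3.6) proves (3.2), because $H\le CT\log^3n$.

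*Step 5: general functions.* Suppose that $0\le\varphi\le b$ for all $\varphi\in\Phi$. With $y_j=2^{-j}b$,
$$\varphi\le b/n+2\sum_{j=1}^ry_j\mathbf 1(\varphi>y_j).$$
For the class of sets $\{\varphi>y_j\}$, the expected maximal count in $Y_1,\dots,Y_n$ is at most $R/y_j$. Apply (3.2) to this class with $u+j$ in place of $u$. Outside an event of probability at most $e^{-u}$,
$$Z_+\le b+C\sum_{j=1}^ry_j\big\{(R/y_j+1)\log^3n+(u+j)\log n\big\}.$$
This gives (3.1).

For the expectation bound we may assume $R>0$. Let $G=\max_{\varphi\in\Phi}\varphi$. Since $E\max_{l\le n}G(Y_l)\le R$, we have $P(\max_{l\le n}G(Y_l)\le2R)\ge1/2$. Restricting to the event that exactly one $G(Y_l)$ exceeds $2R$, we obtain
$$R\ge\frac n2E[G(Y_1);G(Y_1)>2R]=\frac12\sum_iE[G(\xi_i);G(\xi_i)>2R].$$
So the values above $2R$ contribute at most $2R$ to $EZ_+$. For the functions $\min(\varphi,2R)$, integrate (3.1) with $b=2R$. □

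We now state the comparison theorem. Let $\mathcal H$ be a countable family of tuples $h=(h_1,\dots,h_n)$ of Borel functions, with $h_i(X_i)$ integrable and centered. Put
$$Z=\sup_{h\in\mathcal H}\Big|\sum_ih_i(X_i)\Big|,\qquad Z^*=\sup_{h\in\mathcal H}\Big|\sum_ih_i(X_i^*)\Big|.$$
Let $\kappa=4$ if the $X_i$ are identically distributed and $h_1=\dots=h_n$ for every $h\in\mathcal H$. Otherwise let $\kappa=5$.

THEOREM 3.2. *If $X_1,\dots,X_n$ are NRD, then*
$$EZ\le C\log^\kappa n\;EZ^*.\tag{3.9}$$
*If moreover $|h_i|\le b$ and $\sum_iEh_i^2(X_i)\le\sigma^2$ for all $h\in\mathcal H$, then for $u\ge1$,*
$$P\Big(Z>C\big\{\log^\kappa n\;EZ^*+\sigma\sqrt u+b(u+\log^2n)\log n\big\}\Big)\le2e^{-u}.\tag{3.10}$$

REMARK 3.2. Inequality (1.2) follows by using a countable norming set of linear functionals. Apart from the constant and the logarithms, (3.10) has the form of Talagrand's upper tail bound for independent samples. Its leading term is computed entirely under independence.

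*Proof.* By monotone convergence we may assume that $\mathcal H$ is finite. For (3.9), approximation in $L^1$ allows us to assume also that its functions are bounded. Regard $h$ as the function $(i,x)\mapsto h_i(x)$ on $\mathbb X$, and define $R$ as in Lemma 2.6(a).

If $\kappa=4$, then $R=EZ^*$. In general, let $N_i$ count the points among $Y_1,\dots,Y_n$ whose first coordinate is $i$. Given the first coordinates, split these points into $\max_iN_i$ groups, each with distinct indices. By centering and Jensen's inequality, the expected supremum for each group is at most $EZ^*$. Since $Ee^{N_i}\le e^{e-1}$, we have $E\max_iN_i\le C\log n$. In both cases, therefore,
$$R\le C\log^{\kappa-4}n\;EZ^*.\tag{3.11}$$

Decompose $h=h'+h''$ by Lemma 2.6(a), and put $Z_{h'}=\sum_i(h'(\xi_i)-Eh'(\xi_i))$. Since $\int|h''|\,d\mu\le CR$,
$$Z\le\max_h|Z_{h'}|+\max_h\sum_i|h''(\xi_i)|+CR.\tag{3.12}$$
By Lemma 2.2, the process $Z_{h'}$ satisfies the assumption of Lemma 2.6(b) with
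$$d_2=4\sqrt n\,\|\cdot\|_{L^2(Q)},\qquad d_1=32\|\cdot\|_{L^\infty(Q)}.$$
Integrating its tail bound gives $E\max|Z_{h'}|\le CR$. By Theorem 3.1, the second term in (3.12) has expectation at most $CR\log^4n$. Together with (3.11), this proves (3.9).

For (3.10), replace $h'$ by its truncation to $[-b,b]$, and redefine $h''=h-h'$. Truncation is a contraction in both metrics. It does not increase $|h''|$, because $|h|\le b$. So the bounds of Lemma 2.6(a) remain valid, and now $|h''|\le2b$. Consequently,
$$\sqrt n\,\|h'\|_{L^2(Q)}\le\sigma+\Big(2b\int|h''|\,d\mu\Big)^{1/2}\le\sigma+C\sqrt{bR}.$$
By Lemma 2.6(b), with probability at least $1-e^{-u}$,
$$\max_h|Z_{h'}|\le C(R+\sigma\sqrt u+bu).$$
Combine this with (3.1) for the functions $|h''|$, and use (3.11) and (3.12). □

The next result shows that some loss is unavoidable, and that NRD cannot be replaced by NA or WOD.

THEOREM 3.3. (a) *The ratio $EZ/EZ^*$ is unbounded over all $n$, all NRD vectors and all finite families $\mathcal H$.*

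(b) *For all large $n$ there are identically distributed NA variables $X_1,\dots,X_n$ and a single centered indicator function for which $EZ\ge cn^{1/4}EZ^*>0$.*

REMARK 3.3. We do not claim that the exponents $4$ and $5$ are optimal. The example in (a) uses functions that depend on the index. We leave open whether a constant suffices in the case $\kappa=4$.

*Proof.* (a) Fix $m\ge2$. For $0\le z<1$, let $p_z$ give mass $z$ to $0$ and mass $(1-z)/2$ to each of $\pm1$. Write $E_z$ for expectation under products of $p_z$. Put $s(x)=\sum x_i$ and $t(x)=\sum_{i<j}x_ix_j$. For small $\beta>0$, define a law on $\{-1,0,1\}^m$ by
$$\pi_z(x)=(1-\beta t(x))\prod_ip_z(x_i).$$

Let $A,S\subset[m]$ be disjoint, and let $\varphi$ be a nonconstant nondecreasing indicator on $\{-1,0,1\}^A$. Whenever $x_S$ has positive probability, the conditional expectation of $\varphi$ under $\pi_z$ is
$$q_z(x_S)=E_z\varphi-\beta\,\frac{E_z[\varphi t]+s(x_S)E_z[\varphi s]}{1-\beta t(x_S)}.$$
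We use this formula to define $q_z$ on all of $\{-1,0,1\}^S$, also for $z=0$.

The function $\varphi$ is nondecreasing and nonconstant on $\{-1,1\}^A$, so $E_0[\varphi s]>0$. There are finitely many triples $(A,S,\varphi)$. We can therefore fix $\beta$ so small that every $q_0$ is strictly decreasing in each coordinate. We then fix $z>0$ so small that every function lying pointwise between $q_0$ and $q_z$ is decreasing.

The conditional expectations under $(1-\varepsilon)\pi_0+\varepsilon\pi_z$ are such functions. Hence this mixture is NRD for every $\varepsilon\in(0,1)$.

Take $N$ independent blocks with this law, where $\varepsilon z^m=1/N$. Let $\mathcal H$ consist of the $N$ centered counts of zeros in the individual blocks. As $N\to\infty$, the mean $m\varepsilon z$ of each count tends to $0$. With probability at least $1-e^{-1}$, some block consists entirely of zeros. So $\liminf EZ\ge m/2$.

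In the independent version, the probability that some block contains two zeros is at most $Nm^2(\varepsilon z)^2\to0$. So $\limsup EZ^*\le1$. Since $m$ is arbitrary, (a) follows.

(b) Let $\zeta_0,\zeta_1,\dots$ be independent standard normal variables. Put
$$G_i=\zeta_i-\frac1n\sum_{j=1}^n\zeta_j,\qquad G_i^\pm=G_i\pm\frac{\zeta_0}{\sqrt n},$$
$$X_i=\mathbf 1\big(\min(G_i^+,G_i^-)>0\big)-\mathbf 1\big(\max(G_i^+,G_i^-)<0\big).$$
For $i\ne j$, all covariances between $G_i^\pm$ and $G_j^\pm$ are nonpositive.

Let $\mathbf G=(G_i^\pm)$ have covariance matrix $\Sigma$, and let $\mathbf G'$ be an independent copy. We use the Gaussian interpolation identity, as in [26]:
$$\operatorname{Cov}(\varphi(\mathbf G),\psi(\mathbf G))=\int_0^1\sum_{a,a'}\Sigma_{aa'}E\big[\partial_a\varphi(\mathbf G)\,\partial_{a'}\psi(\rho\mathbf G+\sqrt{1-\rho^2}\,\mathbf G')\big]\,d\rho.$$
It shows that smooth nondecreasing functions of disjoint groups of the pairs $(G_i^+,G_i^-)$ have nonpositive covariance. Each $X_i$ is a nondecreasing function of its pair, and is locally constant at that pair with probability one. By mollification, $X_1,\dots,X_n$ are NA.

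Let $N_0=\#\{i:X_i=0\}=\#\{i:|G_i|\le|\zeta_0|/\sqrt n\}$. Given $\zeta_0$, its mean is asymptotic to $\sqrt{2n/\pi}\,|\zeta_0|$. Its conditional variance is at most twice its conditional mean, by Lemma 2.1 applied to the $G_i$. Hence $N_0/\sqrt n\to\sqrt{2/\pi}\,|\zeta_0|$ in probability.

This limit is not constant, so $E|N_0-EN_0|\ge c\sqrt n$ for large $n$. For independent variables with the same marginals, the corresponding quantity is at most $(EN_0)^{1/2}\le Cn^{1/4}$. □

We turn to density estimation. The following corollary covers kernel, histogram, frequency polygon, orthogonal series and linear wavelet estimators.

COROLLARY 3.1. *Let $X_1,\dots,X_n$ be NRD with common density $f$, which belongs to a separable Banach space $\mathbb B$. Let $\hat f_n=n^{-1}\sum_iK_n(\cdot,X_i)$, where $K_n(\cdot,X_1)$ is Bochner integrable in $\mathbb B$. If $\hat f_n^*$ is the same estimator based on an independent sample from $f$, then*
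$$E\|\hat f_n-f\|_{\mathbb B}\le C\log^4n\;E\|\hat f_n^*-f\|_{\mathbb B}.$$

*Proof.* The two estimators have the same bias. By Jensen's inequality, its norm is at most $E\|\hat f_n^*-f\|$. Hence $E\|\hat f_n^*-E\hat f_n^*\|\le2E\|\hat f_n^*-f\|$. Apply (3.9) to the centered part. □

The estimator (1.1) depends only on counts in intervals. For these, Lemma 2.2 is enough and no extra logarithm is lost. To allow comparison with [6], we admit dominating coefficients through the following condition.

**(D)** For every $n$, the law of $(X_1,\dots,X_n)$ is at most $g(n)$ times the law of an NRD vector with the same marginals.

Sequences satisfying (D) are WOD with coefficients $g(n)$. NRD sequences satisfy (D) with $g(n)=1$.

THEOREM 3.4. *Let $\{X_n,n\ge1\}$ have common density $f$ and satisfy* (D). *Put $\ell_n=\log(ng(n))$, and suppose that $k_n/n\to0$ and $k_n/\ell_n\to\infty$.*

(a) *At each continuity point $x$ of $f$, we have $\sum_nP(|f_n(x)-f(x)|>\delta)<\infty$ for every $\delta>0$. If $f$ is uniformly continuous, the same holds for $\sup_x|f_n(x)-f(x)|$.*

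(b) *If $f$ is locally Lipschitz at $x$ and $f(x)>0$, then for all large $D$,*
$$\sum_nP\Big(|f_n(x)-f(x)|>D\big(\sqrt{\ell_n/k_n}+k_n/n\big)\Big)<\infty.$$

(c) *If $f$ is Lipschitz on $\mathbb R$, then for all large $D$,*
$$\sum_nP\Big(\sup_x|f_n(x)-f(x)|>D\big(\sqrt{\ell_n/k_n}+\sqrt{k_n/n}\big)\Big)<\infty.$$

*Proof.* Write $k=k_n$ and $\varepsilon=24\sqrt{\ell_n/k}$. For large $n$ we have $\varepsilon\le1/2$ and $\varepsilon k\ge4$. Let $F$ be the common distribution function, and let $N(J)$ count the values $F(X_i)$, $i\le n$, in $J$.

Call $J\subset[0,1]$ a grid interval if its endpoints are multiples of $1/n$. Almost surely no $F(X_i)$ is such a multiple. Apply (2.1) with $u=4\ell_n$, a union bound and (D). For large $n$, outside an event of probability at most $2n^2g(n)e^{-4\ell_n}\le2n^{-2}$,
$$\big|N(J)-n|J|\big|<\varepsilon k/2\quad\text{for all grid intervals with }n|J|\le2k.\tag{3.13}$$

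Assume (3.13), and put $p(x)=F(x+a_n(x))-F(x-a_n(x))$. If $np(x)<(1-\varepsilon)k$, rounding outwards gives a grid interval with $n|J|\le(1-\varepsilon/2)k$ and $N(J)\ge k$. If $np(x)>(1+\varepsilon)k$, rounding inwards gives one with $n|J|=\lceil(1+\varepsilon/2)k\rceil\le2k$ and $N(J)<k$. Both contradict (3.13). Hence
$$|np(x)/k-1|\le\varepsilon\quad\text{for every }x.$$

Fix $\rho>0$ and put $\omega=\sup_{|y-x|\le\rho}|f(y)-f(x)|$. If $a_n(x)\le\rho$, then $p(x)/(2a_n(x))$ is within $\omega$ of $f(x)$, and so
$$|f_n(x)-f(x)|\le2\varepsilon f(x)+2\omega.\tag{3.14}$$
If $a_n(x)>\rho$, then $2\rho(f(x)-\omega)\le p(x)\le2k/n$, and so
$$\max\{f_n(x),f(x)\}\le\omega+k/(n\rho).\tag{3.15}$$

Taking $\rho=\sqrt{k/n}$ proves (a) and (c), since a uniformly continuous density is bounded. For (b), take $\rho=2k/(nf(x))$. Then (3.15) is impossible for large $n$, and (3.14) gives the assertion. □

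REMARK 3.4. Suppose that $\ell_n=o(n)$. The choices $k_n=\lfloor n^{2/3}\ell_n^{1/3}\rfloor$ in (b) and $k_n=\lfloor(n\ell_n)^{1/2}\rfloor$ in (c) give the rates $(\ell_n/n)^{1/3}$ and $(\ell_n/n)^{1/4}$. The corresponding exponents in [6], proved there for the larger class of all WOD samples, are $1/4$ and $1/6$. For $g(n)=1$, the conditions on $k_n$ in Theorem 3.4 are those of Devroye and Wagner [2] for independent samples.
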